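\documentclass{amsart}
\usepackage{amssymb,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\setC}{\mathcal{C}}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for hybrid DCA]{A Short Convergence Proof for Hybrid Accelerated DC Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90C26; Secondary 65K05, 90C33}
\keywords{Accelerated DC algorithms, inertial force, nonmonotone methods, eigenvalue complementarity}

\begin{abstract}
We study the two hybrid Difference-of-Convex (DC) algorithms, HDCA-LI and HDCA-NI, that Niu introduced for the Asymmetric Eigenvalue Complementarity Problem. We treat the inertial force as a relative error in the gradient, and the other accelerations as moves that do not increase the objective. One summation then proves the criticality of cluster points for both methods. This gives Niu's convergence theorem for HDCA-LI in full, with a larger inertial stepsize, and the criticality assertion of the theorem for HDCA-NI in full. The other two assertions of the latter theorem are false as stated. We give polynomial counterexamples and prove a corrected version.
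\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given an asymmetric matrix $A$ and a positive definite matrix $B$ of order $n$, the Asymmetric Eigenvalue Complementarity Problem asks for $\lambda\in\R$ and $x\in\R^n\setminus\{0\}$ with
\begin{equation}\label{eq:aeicp}
x\ge 0,\qquad (\lambda B-A)x\ge 0,\qquad x^{\top}(\lambda B-A)x=0. \tag{AEiCP}
\end{equation}
Niu \cite{Niu} formulates \eqref{eq:aeicp} as a convex constrained DC program and solves it by accelerated versions of the DC algorithm (DCA) \cite{PL}.

The available accelerations include line search (BDCA \cite{AFV}), Nesterov's extrapolation (ADCA \cite{PLL}) and an inertial force (InDCA \cite{OT,YN}). Niu combines the inertial force with line search in HDCA-LI, and with extrapolation in HDCA-NI. The main theoretical result of \cite{Niu} is that the cluster points of these hybrids are critical. It is stated in Theorem~2.10 for HDCA-LI, and in Theorem~2.12 for HDCA-NI with memory length $q=0$. Each theorem also asserts a descent inequality and the vanishing of steps. Each proof has its own Lyapunov function and its own passage through normal cones, and the second adds a six-part lemma and an induction over the memory window. We know of no other proof of these theorems.

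Our proof rests on the observation that both hybrids are instances of one scheme: \emph{DCA steps with a small relative error in the gradient, separated by moves that do not increase the objective}. This scheme converges by a single summation, and for each algorithm it only remains to check two hypotheses. The ingredients have precedents. The one-step estimate is the classical one of \cite{PL}, with the inertial term of \cite{OT} and \cite[Lemma~3]{YN}, where a similar summation treats InDCA. Non-increasing intermediate moves are used in \cite{PLL,KKMTV}, and our passage to the limit is that of \cite[Theorem~3.5]{KKMTV}. Niu already notes informally that line search and extrapolation play similar roles.

Section~\ref{sec:main} contains the whole short proof. It establishes all of \cite[Theorem~2.10]{Niu} and the criticality assertion of \cite[Theorem~2.12]{Niu}, both without the assumption of bounded iterates. The other two assertions of \cite[Theorem~2.12]{Niu} cannot be proved, because they are false as stated. The rest of the paper deals with them: Section~\ref{sec:memory} proves a corrected version, and Section~\ref{sec:examples} gives the counterexamples.

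\section{Hybrid DC Algorithms}\label{sec:main}

We work with the DC program
\begin{equation}\label{prob:P}
\min\{f(x):=g(x)-h(x): x\in\setC\}, \tag{P}
\end{equation}
where $\setC\subset\R^n$ is nonempty, closed and convex. The functions $g$ and $h$ are continuously differentiable (in \cite{Niu} they are convex polynomials), and $g-\frac{\rho_g}{2}\|\cdot\|^2$ and $h-\frac{\rho_h}{2}\|\cdot\|^2$ are convex on $\setC$, with $\rho_g,\rho_h\ge0$. As in \cite{Niu}, we assume throughout that the iterates are well defined and that
\[
\rho:=\rho_g+\rho_h>0,\qquad f_*:=\inf_{\setC}f>-\infty .
\]
We write $s^k:=x^k-x^{k-1}$ for the steps of a sequence $\{x^k\}$.

\subsection{Perturbed DCA}

The DCA step from $v$ with gradient error $p$ is
\[
S(v,p):=\argmin\{g(x)-\langle\nabla h(v)+p,x\rangle: x\in\setC\}.
\]
A point $x^*\in\setC$ is \emph{critical} if $\nabla h(x^*)\in\nabla g(x^*)+N_{\setC}(x^*)$. By convexity, this says exactly that $x^*\in S(x^*,0)$.

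\begin{lemma}\label{lem:step}
\textup{(i)} If $v\in\setC$ and $z\in S(v,p)$, then
\begin{equation}\label{eq:step}
\boxed{f(z)\le f(v)+\langle p,z-v\rangle-\tfrac{\rho}{2}\|z-v\|^2.}
\end{equation}
\textup{(ii)} If $z_j\in S(v_j,p_j)$ and $(z_j,v_j,p_j)\to(x^*,x^*,0)$, then $x^*$ is critical.
\end{lemma}

\begin{proof}
(i) The function $m(x):=g(x)-h(v)-\langle\nabla h(v)+p,x-v\rangle$ is $\rho_g$-convex on $\setC$ and minimal at $z$, so $m(z)\le f(v)-\frac{\rho_g}{2}\|z-v\|^2$. Since $h$ is $\rho_h$-convex, $m(z)\ge f(z)-\langle p,z-v\rangle+\frac{\rho_h}{2}\|z-v\|^2$.

(ii) For each $y\in\setC$, let $j\to\infty$ in $g(z_j)\le g(y)+\langle\nabla h(v_j)+p_j,z_j-y\rangle$.
\end{proof}

\begin{theorem}[Convergence of perturbed DCA]\label{thm:main}
Let $0\le\kappa<\rho/2$. Suppose that for all $k\ge K$ we have $v^k\in\setC$, $z^k\in S(v^k,p^k)$ and
\begin{equation}\label{eq:scheme}
\boxed{f(v^{k+1})\le f(z^k),\qquad \|p^{k+1}\|\le\kappa\|z^k-v^k\|.}
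\end{equation}
Then $\sum_k\|z^k-v^k\|^2<\infty$, and every cluster point of $\{v^k\}$ or $\{z^k\}$ is critical.
\end{theorem}

\begin{proof}
Put $r_k:=\|z^k-v^k\|$. For $k>K$, \eqref{eq:step} and \eqref{eq:scheme} give
\[
f(v^{k+1})-f(v^k)\le\kappa r_{k-1}r_k-\tfrac{\rho}{2}r_k^2\le\tfrac{\kappa}{2}(r_{k-1}^2+r_k^2)-\tfrac{\rho}{2}r_k^2 .
\]
Summing, we get $(\frac{\rho}{2}-\kappa)\sum_{k>K}r_k^2\le f(v^{K+1})-f_*+\frac{\kappa}{2}r_K^2$. Hence $r_k\to0$ and $p^k\to0$, and Lemma~\ref{lem:step}(ii) applies.
\end{proof}

\subsection{HDCA-LI}

Algorithm~\ref{alg:LI} contains \cite[Algorithm~4]{Niu}, with exact or inexact line search. An iteration in which the search is skipped has $\alpha_k=0$.

\begin{algorithm}[ht]
\caption{HDCA-LI}\label{alg:LI}
\begin{algorithmic}[1]
\REQUIRE $x^{-1}=x^0\in\R^n$, $\bar\alpha>0$, $\gamma\ge0$;
\FOR{$k=0,1,\ldots$}
\STATE take $z^k\in S(x^k,\gamma s^k)$ and set $d^k\leftarrow z^k-x^k$;
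\STATE $x^{k+1}\leftarrow z^k+\alpha_kd^k$, with $\alpha_k\in[0,\bar\alpha]$ such that $x^{k+1}\in\setC$ and $f(x^{k+1})\le f(z^k)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of HDCA-LI]\label{thm:LI}
Let $L:=1+\bar\alpha$ and $0\le\gamma<\rho/(2L)$. Let $\{x^k\}$ be generated by Algorithm~\ref{alg:LI}, and put $E_k:=f(x^k)+\frac{\rho-\gamma}{2L^2}\|s^k\|^2$. Then:
\begin{itemize}
\item \textbf{(descent)} $E_{k+1}\le E_k-\frac{\rho-\gamma(1+L^2)}{2L^2}\|s^k\|^2$ for all $k\ge1$.
\item \textbf{(vanishing steps)} $s^k\to0$ and $d^k\to0$.
\item \textbf{(criticality)} Every cluster point of $\{x^k\}$ is critical.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(vanishing steps and criticality):} Since $\|s^{k+1}\|\le L\|d^k\|$, both follow from Theorem~\ref{thm:main} with $v^k=x^k$, $p^k=\gamma s^k$, $\kappa=\gamma L$ and $K=1$.

\textbf{(descent):} By the line search and \eqref{eq:step},
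\[
E_{k+1}\le f(z^k)+\tfrac{\rho-\gamma}{2}\|d^k\|^2\le f(x^k)+\gamma\langle s^k,d^k\rangle-\tfrac{\gamma}{2}\|d^k\|^2\le f(x^k)+\tfrac{\gamma}{2}\|s^k\|^2,
\]
and the last expression equals the claimed bound.
\end{proof}

\begin{remark}
Theorem~2.10 of \cite{Niu} is the special case in which $\{x^k\}$ is bounded and $\gamma<\rho/(1+L^2)$, the range where the descent coefficient is positive. The estimates in the last display are Niu's, but convergence no longer depends on them. For the value $\bar\alpha=10$ used in the experiments of \cite{Niu}, the bound on $\gamma$ rises from $\rho/122$ to $\rho/22$.
\end{remark}

\subsection{HDCA-NI}

From here on we use the notation
\[
e_k:=f(x^k)+\tfrac{\rho-\gamma_k}{4}\|s^k\|^2,\qquad E_k:=\max_{\max\{0,k-q\}\le t\le k}e_t,\qquad \delta:=\tfrac{\rho}{4}(1-\bar\beta^2),
\]
and $\phi(k)$ is an index minimizing $\|s^t\|$ over $k\le t\le k+q$. Algorithm~\ref{alg:NI} is \cite[Algorithm~5]{Niu} with the value of $\delta$ substituted.

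\begin{algorithm}[ht]
\caption{HDCA-NI}\label{alg:NI}
\begin{algorithmic}[1]
\REQUIRE $x^{-1}=x^0\in\R^n$, $q\in\N$, $\bar\beta\in(0,1)$, $\theta_0=1$;
\FOR{$k=0,1,\ldots$}
\STATE $\theta_{k+1}\leftarrow\frac12\big(1+\sqrt{1+4\theta_k^2}\big)$ and $\beta_k\leftarrow\min\{\bar\beta,(\theta_k-1)/\theta_{k+1}\}$;
\STATE choose $\gamma_k$ with $0\le\gamma_k\le\rho(\bar\beta^2-\beta_k^2)/(3-\beta_k^2)$;
\STATE $u^k\leftarrow x^k+\beta_ks^k$;
\STATE (test) $v^k\leftarrow u^k$ if $u^k\in\setC$ and $f(u^k)+\frac{\rho-\gamma_k}{4}\|s^k\|^2\le E_k$, otherwise $v^k\leftarrow x^k$;
\STATE take $x^{k+1}\in S(v^k,\gamma_ks^k)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The listing in \cite{Niu} also resets $\theta_k$ to $1$ when the cap $\bar\beta$ is exceeded. This has no effect, since $\theta_{k+1}$ has already been computed and $\theta_k$ is not read again. An actual restart may have been intended, and we consider that variant in Section~\ref{sec:memory}.

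For bounded $\{x^k\}$, Theorem~2.12 of \cite{Niu} makes three assertions:
\begin{itemize}
\item[(N1)] $E_{k+1+q}\le E_k-\delta\|s^{\phi(k)}\|^2$ for all $k$;
\item[(N2)] $s^{\phi(k)}\to0$ and $v^{\phi(k)}-x^{\phi(k)-1}\to0$;
\item[(N3)] if $q=0$, every cluster point of $\{x^k\}$ is critical.
\end{itemize}
There (N3) is deduced from (N1), which fails. It has the following direct proof.

\begin{theorem}[Convergence of HDCA-NI]\label{thm:NI}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg:NI} with $q=0$ and any $\bar\beta\in(0,1)$. Then:
\begin{itemize}
\item \textbf{(vanishing steps)} $s^k\to0$ and $v^k-x^{k-1}\to0$.
\item \textbf{(criticality)} Every cluster point of $\{x^k\}$ is critical.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(criticality):} From $\frac12\le\theta_{k+1}-\theta_k\le1$ we get $(\theta_k-1)/\theta_{k+1}\to1$. So for all large $k$ we have $\beta_k=\bar\beta$, which forces $\gamma_k=0$. As $q=0$, the test ensures $f(v^{k+1})\le f(x^{k+1})$. Thus Theorem~\ref{thm:main} applies with $z^k=x^{k+1}$ and $\kappa=0$.

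\textbf{(vanishing steps):} The same theorem gives $x^{k+1}-v^k\to0$, so $\|s^{k+1}\|\le\bar\beta\|s^k\|+o(1)$. Hence $s^k\to0$, and $\|v^k-x^{k-1}\|\le2\|s^k\|\to0$.
\end{proof}

\section{HDCA-NI with Memory or Restarts}\label{sec:memory}

The proof of (N1) in \cite{Niu} breaks in the display that follows inequality (2.15) there. The coefficient of $\|s^k\|^2$ should be $\frac{\gamma_k}{2}+\frac12\beta_k^2(\rho-\gamma_k)$, and it is written as $\frac{\gamma_k}{2}-\frac14\beta_k^2(\rho-\gamma_k)$. The statement can be repaired by changing either the constant or the test. In this section $\{\beta_k\}$ may be \emph{any} sequence in $[0,\bar\beta]$, so restarts are allowed.

\begin{theorem}[Convergence of HDCA-NI for all $q$]\label{thm:memory}
Let $q\in\N$ and let $\{x^k\}$ be bounded. Assume one of the following:
\begin{itemize}
\item[(a)] $\bar\beta<1/\sqrt2$, and $\delta_*:=\frac{\rho}{4}(1-2\bar\beta^2)$;
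\item[(b)] $\rho\|u^k-x^k\|^2$ is added to the left side of the test inequality, and $\delta_*:=\delta$.
\end{itemize}
Then:
\begin{itemize}
\item \textbf{(descent)} $E_{k+1+q}\le E_k-\delta_*\|s^{\phi(k)}\|^2$ for $k\ge1$, and for $k=0$ if $x^0\in\setC$.
\item \textbf{(vanishing steps)} $s^k\to0$ and $v^k-x^{k-1}\to0$.
\item \textbf{(criticality)} Every cluster point of $\{x^k\}$ is critical.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(descent):} Write $v^k=x^k+\mu s^k$ with $\mu\in\{0,\beta_k\}$, and put $\tau:=\gamma_k/\rho$ and $Q:=2\mu^2+\tau(1+4\mu+4\tau)$. Insert \eqref{eq:step} into $e_{k+1}\le f(x^{k+1})+\frac{\rho}{4}\|s^{k+1}\|^2$ and complete the square:
\[
e_{k+1}\le\Big[f(v^k)+\tfrac{\rho-\gamma_k}{4}\|s^k\|^2\Big]-\tfrac{\rho}{4}(1-Q)\|s^k\|^2-\tfrac{\rho}{4}\|s^{k+1}-2(\mu+\tau)s^k\|^2 .
\]
In case (a) the bracket is at most $E_k$. Moreover $\mu<\frac34$ and $\tau\le\frac25(\bar\beta^2-\mu^2)\le\frac15$, so $Q\le2\mu^2+5\tau\le2\bar\beta^2$. In case (b) the bracket is at most $E_k-\rho\mu^2\|s^k\|^2$. Moreover $\tau\le\bar\beta^2/3$, so $Q\le4\mu^2+\tau(1+6\tau)\le4\mu^2+\bar\beta^2$. In both cases,
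\begin{equation}\label{eq:window}
\boxed{e_{k+1}\le E_k-\delta_*\|s^k\|^2-\tfrac{\rho}{4}\|s^{k+1}-2(\mu+\tau)s^k\|^2.}
\end{equation}
In particular $\{E_k\}$ is non-increasing. For some $t\in[k,k+q]$ we therefore have
\[
E_{k+1+q}=e_{t+1}\le E_t-\delta_*\|s^t\|^2\le E_k-\delta_*\|s^{\phi(k)}\|^2 .
\]

\textbf{(vanishing steps):} We use the backward argument of Grippo, Lampariello and Lucidi \cite{GLL}, which Yang \cite{Yang} applied to potentials such as $e_k$. Let $E_*:=\lim E_k\ge f_*$. Suppose that $t_j\to\infty$ and $e_{t_j}\to E_*$. Then \eqref{eq:window} at $k=t_j-1$ forces $s^{t_j-1}\to0$ and $s^{t_j}\to0$. As $f$ is uniformly continuous on bounded sets, $e_{t_j-1}\to E_*$ as well.

Now choose $t_j\in[j,j+q]$ with $e_{t_j}=E_{j+q}$, and apply this $q+1$ times. We get $s^{t_j-i}\to0$ for $0\le i\le q$. One of the indices $t_j-i$ is $j$, so $s^j\to0$. Also $\|v^k-x^{k-1}\|\le2\|s^k\|\to0$.

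\textbf{(criticality):} Apply Lemma~\ref{lem:step}(ii) to $(x^{k+1},v^k,\gamma_ks^k)$ along a subsequence on which $x^k$ converges.
\end{proof}

For $q=0$ the original test tolerates restarts in a wider range, which includes the value $\bar\beta=0.9$ suggested in \cite{Niu}.

\begin{proposition}\label{prop:restart}
If $q=0$ and $\bar\beta^2<5/6$, the conclusions of Theorem~\ref{thm:NI} hold for every sequence $\{\beta_k\}\subset[0,\bar\beta]$.
\end{proposition}

\begin{proof}
Let $k\ge1$, $\beta:=\beta_k$ and $r:=\|x^{k+1}-v^k\|$, with $\tau$ as above. By \eqref{eq:step} and maximization over $r$,
\begin{align*}
f(x^{k+1})-f(x^k)+\tfrac{\rho}{12}\|s^{k+1}\|^2&\le\rho\big(\tau r\|s^k\|-\tfrac12r^2+\tfrac1{12}(r+\beta\|s^k\|)^2\big)\\
&\le\tfrac{\rho}{10}\big(\beta^2+\tau(6\tau+2\beta)\big)\|s^k\|^2 .
\end{align*}
Since $\bar\beta^2-\beta^2\le\frac89-\beta^2\le\frac43(1-\beta)$ and $(3-\beta^2)(3+\beta)\ge8$, we have $6\tau\le(1-\beta)(3+\beta)$, that is, $6\tau+2\beta\le3-\beta^2$. So the right side is at most $\frac{\rho}{10}\bar\beta^2\|s^k\|^2$. As $\bar\beta^2/10<1/12$, summation gives $s^k\to0$, and Lemma~\ref{lem:step}(ii) applies.
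\end{proof}

\section{Counterexamples for HDCA-NI}\label{sec:examples}

In this section $\setC\subset\R$ is a compact interval, $\rho_g=1$, $\rho_h=0$, and Algorithm~\ref{alg:NI} is run with the admissible choice $\gamma_k=0$. Thus $x^{k+1}=T(v^k)$, where $T(v)$ is the unique point of $S(v,0)$. We call $(g,h)$ a \emph{model} if $g'(x)-x$ and $h'(x)$ are continuous, nondecreasing and piecewise linear on $\setC$, and $g(0)=h(0)=0$. Each example is built as a model and then made polynomial by Lemma~\ref{lem:poly} below.

\subsection{Failure of (N1)}

\begin{proposition}\label{prop:N1}
Let $q=0$, $0<\bar\beta\le\frac14$ and $c>\frac14(1-2\bar\beta^2)$. There are convex polynomials $g,h$, an interval $\setC$ and $x^0\in\setC$ for which $E_2>E_1-c|s^1|^2$. In particular \textup{(N1)} fails, with or without restarts.
\end{proposition}

\begin{proof}
Let $\setC=[-1/\bar\beta,2]$, $x^0=-1/\bar\beta$ and $g(x)=x^2/2$. For small $\eta>0$, let $h'$ be $0$ up to $\frac12-\eta$, be $2$ from $1-\eta$ on, and be linear in between. Then $T=h'$ and
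\[
f(0)=0,\qquad f(1)=-2\eta,\qquad f(2)=-\tfrac12-2\eta .
\]
We have $x^1=0$, and $\beta_1=\bar\beta$ because $(\theta_1-1)/\theta_2>0.28$. So $u^1=1$ passes the test strictly, and $x^2=2$. Hence $E_1=1/(4\bar\beta^2)$, $E_2=\frac12-2\eta$ and
\[
(E_1-E_2)/|s^1|^2=\tfrac14(1-2\bar\beta^2)+2\eta\bar\beta^2<c .
\]
Only two steps and strict inequalities are involved, so the conclusion persists for the polynomials of Lemma~\ref{lem:poly} when $\varepsilon$ is small.
\end{proof}

\subsection{Failure of (N2)}

\begin{proposition}\label{prop:N2}
Let $q\ge2$ and $1/\sqrt2<\bar\beta<1$. There are convex polynomials $g,h$ and $x^0\in\setC=[-3,3]$ such that $|s^k|>1$ for all large $k$, and $\{x^k\}$ has a cluster point that is not critical.
\end{proposition}

\begin{proof}
We steer the iterates into a cycle $b,a,-1,-b,-a,1$.

\textbf{(parameters):} Put $a:=1+3\eta$, $b:=a+(a+\eta)/\bar\beta$ and $w:=1+\bar\beta(1+a)$. The inequalities
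\begin{equation}\label{eq:param}
\begin{gathered}
a<2b-3,\qquad b+2\eta<w<3-\eta,\qquad b+\bar\beta(b-1)>3,\\
2(1-\eta)^2+(b-a)^2<(1+a)^2
\end{gathered}
\end{equation}
hold at $\eta=0$, where each reduces to $\bar\beta<1$ or $2\bar\beta^2>1$. Fix a small $\eta>0$ for which they hold, and fix $K\ge2$ with $\beta_k=\bar\beta$ for all $k\ge K$. Put $y_K:=b$ and, for $0\le k<K$,
\[
D_k:=4^{k-K}\eta,\qquad y_k:=3-D_k,\qquad J_k:=[3-2D_k,\,3-\tfrac34D_k].
\]

\textbf{(model):} Both $g$ and $h$ are even. On $[0,3]$ let
\[
g'(x):=x+\tfrac{7}{\eta}\,\sigma(x)+M\max\{x-w,0\},
\]
where $M>0$, and $\sigma$ is $0$ on $[0,1+2\eta]$, is $1$ on $[a,3]$ and is linear in between. Let $h'$ take the constant value $g'(y)$ on each of the following intervals $I$:
\[
\begin{array}{c|cccccc}
I & [\frac{\eta}{2},1] & [1+\eta,b+\eta] & [w-\eta,3-\eta] & J_{K-1} & \cdots & J_0\\ \hline
y & 1 & a & b & y_K & \cdots & y_1
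\end{array}
\]
Set $h'(0)=0$, interpolate linearly in the gaps, and keep $h'$ constant to the right of $J_0$. The intervals are disjoint and listed from left to right, and the values $y$ are nondecreasing. So $(g,h)$ is a model, $T$ is odd, and $T=y$ on $I$. For large $M$,
\begin{equation}\label{eq:values}
f(\eta)=f(1)+\tfrac{(1-\eta)^2}{2},\qquad f(w)<f(1),\qquad f(y_{K-1})>f(1)+\tfrac{(1+a)^2}{4}.
\end{equation}
The first relation holds because $f'(x)=x-1$ on $[\eta,1]$. For the second, $f'\le3$ on $[1,w]$ and $f'\le-7/\eta$ on $[1+\eta,1+2\eta]$, so $f(w)-f(1)\le6-7$. The third holds for large $M$ because $y_{K-1}>w$, while $f(1)$ and $h|_{[0,y_{K-1}]}$ do not depend on $M$.

\textbf{(orbit):} Start at $x^0=y_0$. For $k<K$, inductively $x^k=y_k$ and $-\frac34D_k\le s^k\le0$. So $x^k$ and $u^k$ are both interior to $J_k$, and $x^{k+1}=y_{k+1}$ whatever the test decides. Likewise $x^K,u^K\in[2b-3,b]$, so $x^{K+1}=a$. The next three steps are
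\[
\begin{array}{cccc}
\toprule
(x^{k-1},x^k) & u^k & \text{test} & x^{k+1}\\
\midrule
(b,a) & -\eta & \text{accepted} & -1\\
(a,-1) & -w & \text{accepted} & -b\\
(-1,-b) & -b-\bar\beta(b-1) & \text{rejected} & -a\\
\bottomrule
\end{array}
\]
and they then repeat forever with alternating signs. Indeed, in the third row $u^k\notin\setC$, and in the second $f(w)<f(1)$. In the first row, \eqref{eq:param} and \eqref{eq:values} give
\[
f(\eta)+\tfrac14(b-a)^2<f(1)+\tfrac14(1+a)^2\le e_{k-2}\le E_k .
\]
The middle inequality holds on the first pass because $x^{k-2}=y_{K-1}$, and it is an equality on later passes. The last one uses $q\ge2$. The step lengths $b-a$, $1+a$ and $b-1$ all exceed $1$.

\textbf{(polynomials):} The possible points $v^k$ above form a finite set, and $T$ is constant near each of them. For $k>K$ the tests are decided by finitely many strict inequalities. Take $\tilde g,\tilde h$ from Lemma~\ref{lem:poly}, and let $\{\tilde x^k\}$ be their orbit from $y_0$. If $\varepsilon$ is small enough, the following induction therefore works for all $k$. Suppose $|\tilde x^t-x^t|\le\varepsilon$ for $t\le k$. Then $|\tilde u^k-u^k|\le3\varepsilon$, and the test has the same outcome if $k>K$. So $T(\tilde v^k)=x^{k+1}$, and $|\tilde x^{k+1}-x^{k+1}|\le\varepsilon$.

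For small $\varepsilon$ it follows that $|\tilde s^k|>1$ for all large $k$. Moreover, some cluster point $x^*$ lies within $\varepsilon$ of $b$. Then $\tilde T(x^*)$ lies within $\varepsilon$ of $a$, so $x^*$ is not critical.
\end{proof}

It remains to justify the approximation used in both examples.

\begin{lemma}\label{lem:poly}
For every model $(g,h)$ and $\varepsilon>0$ there are polynomials $\tilde g,\tilde h$, with $\tilde g''\ge1$ and $\tilde h''\ge0$ on $\R$, such that $|\tilde f-f|\le\varepsilon$ and $|\tilde T-T|\le\varepsilon$ on $\setC$.
\end{lemma}

\begin{proof}
Approximate $\sqrt{g''-1}$ and $\sqrt{h''}$ in $L^2(\setC)$ by polynomials $P_1$ and $P_2$. Set $\tilde g''=1+P_1^2$ and $\tilde h''=P_2^2$, and match values and first derivatives at $0$. The second derivatives are then close in $L^1(\setC)$, so $(\tilde g,\tilde h)$ is close to $(g,h)$ in $C^1(\setC)$. Adding the variational inequalities for $T(v)$ and $\tilde T(v)$, and using that $g$ is $1$-convex, gives $|\tilde T-T|\le\|\tilde g'-g'\|_\infty+\|\tilde h'-h'\|_\infty$.
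\end{proof}

\section{Conclusions}

The criticality results of \cite{Niu} for HDCA-LI and HDCA-NI are two instances of Theorem~\ref{thm:main}, and the descent inequality for HDCA-LI takes one more line. Assertions (N1) and (N2) are false in general, and Theorem~\ref{thm:memory} replaces them.

These results also bear on the case $q>0$, left open in \cite[Remark~2.14]{Niu}. Bounded HDCA-NI sequences have only critical cluster points when $\bar\beta<1/\sqrt2$, and for $q\ge2$ this threshold cannot be raised. For the original test we have not settled the case $q=1$ with $\bar\beta>1/\sqrt2$, the boundary value $\bar\beta=1/\sqrt2$ with $q\ge1$, or the restarted variant beyond the ranges of Section~\ref{sec:memory}.

\end{document}
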